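# The Gittins index for a normal reward process can be computed in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the computation of the Gittins index, and of its finite-horizon version, for normal rewards with known variance and a normal prior on the mean. Backward induction takes a number of steps at least proportional to the horizon $N$, or to $1/(1-\beta)$ for discount factor $\beta$. Closed-form approximations are fast, but their error cannot be reduced at will. We give a deterministic algorithm that finds the index within $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the number of digits of the parameters. The cost is thus polylogarithmic in both the accuracy and the horizon. The proof shows that the discrete-time stopping boundary agrees, up to an exponentially small error, with a piecewise polynomial having few coefficients. The Gittins index for a Wiener process is also computable in polynomial time.

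## 1. Introduction

In the Bayesian multi-armed bandit problem, one of several populations is sampled at each stage, and the aim is to maximize the expected discounted sum of the observations. For independent priors and geometric discounting, Gittins and Jones [9] reduced the problem to the calculation of one index for each population.

Let $X_1,X_2,\ldots$ be iid $N(\theta,\sigma^2)$ given $\theta$, with $\sigma^2$ known and $\theta\sim N(u,v)$. Define

$$(1)\qquad \lambda(u,v,\sigma^2,\beta,N)=\sup_{1\le\tau\le N}\left[E\sum_{i=1}^{\tau}\beta^{i-1}X_i\bigg/E\sum_{i=1}^{\tau}\beta^{i-1}\right],$$

where $\tau$ is a stopping time, $0<\beta\le1$, and $\beta<1$ if $N=\infty$. The case $N=\infty$ is the Gittins index. The case $\beta=1$ is the finite-horizon index, which solves the one-armed problem under uniform discounting.

The standard way to evaluate (1) is backward induction over all stages up to the effective horizon [8]. Its cost is exponential in the number of digits of $N$ or $\beta$. This difficulty led Yao [17] to propose a corrected diffusion approximation, which is immediate to evaluate but whose error is fixed by the parameters.

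In this paper, we show that neither a long horizon nor high accuracy requires exponential time: (1) can be computed within $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the binary length of the input (Theorem 3). Section 2 introduces an operator that turns a trial boundary with error $\varepsilon$ into one with error about $\varepsilon^{3/2}$. Section 3 uses it to approximate the true boundary by piecewise polynomials. Section 4 evaluates the operator without visiting the stages one by one, and assembles the algorithm. The result concerns complexity: the exponents obtained are large, and no practical speedup is claimed.

Numerical methods for normal indices are given by Gittins [8], Lattimore [10], and Baas, Boucherie and Braaksma [2]. For a related index, Xie, He and Cao [16] accelerate each induction step by the fast Fourier transform, and the cost remains linear in the horizon. Asymptotic and closed-form approximations appear in [3, 4, 5, 13, 17]. We know of no earlier method that reaches arbitrary accuracy at a cost polylogarithmic in the horizon. In continuous time, Friedman [7] proved analyticity of the free boundary in the Stefan problem, and Andersen, Lake and Offengenden [1] combine Chebyshev interpolation with a fixed-point iteration to price American options. Both rely on equations for a process that does not overshoot the boundary.

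## 2. Some stability properties of the index for a normal reward process

We have $\lambda(u,v,\sigma^2,\beta,N)=u+\sigma\lambda(0,v/\sigma^2,1,\beta,N)$. Until Theorem 3, take $u=0$, $\sigma=1$, $v=1/n$ and $N<\infty$. Let $L$ be an integer with

$$(2)\qquad \max(2N,\ n,\ 1/n,\ \beta^{-2N})\le e^L .$$

The letters $C,c$ denote positive absolute constants, and $L$ is assumed to exceed a sufficiently large absolute constant.

A *stage* is an integer $j$ with $-\min(n,N)/2\le j<N$. Negative stages are allowed only so that intervals around a stage $j\ge0$ need not be cut off. Put

$$m_j=n+j,\qquad \lambda_j=\lambda(0,1/m_j,1,\beta,N-j),\qquad \omega_j^2=\frac1{m_j}-\frac1{m_N},\qquad \ell_j=m_j^2\omega_j^2 .$$

The posterior mean has increments $M_i-M_{i-1}=s_i\xi_i$, where $s_i=(m_{i-1}m_i)^{-1/2}$ and the $\xi_i$ are iid $N(0,1)$. Thus $\omega_j$ is the standard deviation of $M_N-M_j$. The natural unit of time is $\ell_j$, and

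$$\tfrac12\min(m_j,N-j)\le\ell_j\le\min(m_j,N-j),\qquad \omega_j\le\ell_j^{-1/2}.$$

For $|i-j|\le\ell_j/2$, the numbers $m_i,\ell_i,\omega_i$ are within constant factors of their values at $j$.

The index at stage $i$ is $M_i+\lambda_i$. We use its standard stopping property (cf. [8]): for stopping times $\tau'\le\tau\le N$, on $\{\tau'<N\}$,

$$(3)\qquad E\Big[\sum_{\tau'\le i<\tau}\beta^i\,(M_i-M_{\tau'}-\lambda_{\tau'})\,\Big|\,\mathcal F_{\tau'}\Big]\le0 .$$

Equality holds if $\tau$ is the first $i>\tau'$ with $M_i+\lambda_i\le M_{\tau'}+\lambda_{\tau'}$. This is because, when a constant fee is charged for each observation, stopping is optimal exactly where the index does not exceed the fee. Here and below, a rule that has not stopped earlier stops at $N$.

Fix $j$, and let $J$ be independent of the observations, with $P(J=i)$ proportional to $\beta^i$ for $j\le i<N$. Then $\lambda_j$ is the supremum, over $j<\tau\le N$, of

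$$\rho_j(\tau)=E(M_J-M_j\mid\tau>J).$$

Write $\|Z\|_L=(E|Z|^L)^{1/L}$. Since $P(\tau>J)\ge P(J=j)\ge e^{-L}$, every such $\tau$ satisfies

$$(4)\qquad E(|Z|^L\mid\tau>J)^{1/L}\le e\|Z\|_L,\qquad\text{and hence}\qquad|\rho_j(\tau)|\le e\sqrt L\,\omega_j .$$

For a real or complex vector $\mu$, let $\Lambda(\mu)=\exp\sum_i(\mu_i\xi_i-\mu_i^2/2)$. The bound $|e^z-1|\le|z|e^{|z|}$ and the Cauchy–Schwarz inequality give

$$(5)\qquad \|\Lambda(\mu)-1\|_L\le C\sqrt L\,|\mu|\qquad\text{if }|\mu|\le L^{-1/2}.$$

**Lemma 1.** *We have $0\le\lambda_j\le e\sqrt L\,\omega_j$ and $|\lambda_{j+1}-\lambda_j|\le C\sqrt L\,\omega_j/(1+\ell_j)$.*

*Proof.* The first bound follows from (4), and it implies the second if $\ell_j\le1$. Otherwise we pass from the problem at stage $j$ to the problem at stage $j+1$ in two steps.

First shorten the horizon by one. Since $\beta^iP(\tau>i)$ is nonincreasing, $P(J=N-1\mid\tau>J)\le1/(N-j)$. By (4) and Hölder's inequality, this event contributes at most $e^2\sqrt L\,\omega_j/(N-j)$ to $\rho_j(\tau)$. The index falls by no more than this amount.

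Next replace each coefficient $s_i$, $i>j$, by $s_{i+1}$. Since $0\le s_i-s_{i+1}\le s_i/m_j$, (4) shows that $\rho_j(\tau)$ changes by at most $e\sqrt L\,\omega_j/m_j$ for every stopping time of the $\xi_i$. □

For a real sequence $b$, regarded as a trial value of $(\lambda_j)$, define

$$(6)\qquad (Tb)_j=\rho_j(\tau),\qquad \tau=\min\{i>j:\ M_i+b_i\le M_j+b_j\}.$$

Then $Tb\le\lambda$ for every $b$, and $T\lambda=\lambda$. The value $(Tb)_j$ depends only on $b_i$ for $i\ge j$.

**Theorem 1.** *Let $K\ge1$ and $0<K\varepsilon\le L^{-2}$. Suppose that $h=b-\lambda$ satisfies*

$$|h_i-h_j|\le e_i:=\omega_j\min\Big\{\frac{K(i-j)}{1+\ell_j},\ \varepsilon\Big\}\qquad(i\ge j).$$

*Then $0\le\lambda_j-(Tb)_j\le C\sqrt{LK}\,\varepsilon^{3/2}\omega_j$.*

*Proof.* Put $G_i=M_i+\lambda_i-M_j-\lambda_j$. Let $\tau^-$ be the first $i>j$ with $G_i\le e_i$, and $\tau^+$ the first with $G_i\le-e_i$. The rule $\tau$ in (6) stops when $G_i\le h_j-h_i$, so $\tau^-\le\tau\le\tau^+$. Write

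$$D(\tau)=E\sum_{j\le i<\tau}\beta^i,\qquad U(\tau)=E\sum_{j\le i<\tau}\beta^i(M_i-M_j-\lambda_j).$$

Since $G_\tau\le\varepsilon\omega_j$ on $\{\tau<N\}$, (3) gives

$$U(\tau^+)-U(\tau)\le\varepsilon\omega_j\,[D(\tau^+)-D(\tau)].$$

As $e_i$ is nondecreasing, $\tau^+$ is either $N$ or a weak descending ladder time of $G$. Apply the equality case of (3) between successive ladder times. The first ladder interval begins at level $0$ and lasts at least until $\tau^-$. Every later one that begins before $\tau^+$ begins at a level exceeding $-\varepsilon\omega_j$. Hence

$$U(\tau^+)\ge-\varepsilon\omega_j\,[D(\tau^+)-D(\tau^-)].$$

Combining the two inequalities,

$$(7)\qquad \lambda_j-(Tb)_j=-\frac{U(\tau)}{D(\tau)}\le2\varepsilon\omega_j\Big[\frac{D(\tau^+)}{D(\tau^-)}-1\Big].$$

The rule $\tau^+$ is the rule $\tau^-$ applied to $G_i+2e_i$. Therefore

$$D(\tau^+)/D(\tau^-)=E(\Lambda(\mu)\mid\tau^->J),\qquad \mu_i=2(e_i-e_{i-1})/s_i .$$

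If $\mu_i\ne0$, then $i=j+1$ or $i-j\le\ell_j$. In either case $s_i^2\ge\omega_j^2/(4(1+\ell_j))$. The increments of $e_i$ are at most $K\omega_j/(1+\ell_j)$ and sum to at most $\varepsilon\omega_j$, so $|\mu|^2\le16K\varepsilon$. Now (4), (5) and (7) give the result. □

**Remark 1.** The ladder decomposition is the prevailing-charge argument of Weber [15]. The operator $T$ is a form of policy iteration, whose relation to Newton's method is classical [12]. What matters here is that the constant in Theorem 1 grows only polylogarithmically with the horizon.

## 3. Piecewise polynomial approximation to the index for a normal reward process

We show that $T$ preserves an approximate form of analyticity in the stage, while losing only a constant factor in the radius. The superlinear convergence of Theorem 1 then outweighs this loss, as in the iteration schemes of Moser [11].

### *3.1. A change of measure*

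For a trial sequence $b$, put

$$a_t=m_tb_t,\qquad W(x,m)=m^{-1/2}e^{x^2/(2m)},\qquad \nu_t(y)=\frac{y-a_t}{m_t},\qquad \alpha_t(y)=\beta^tW(y-a_t,m_t).$$

For a constant fee $f$, consider $Y_t=m_t(M_t+b_t-f)$, started from $Y_i=y$. Let $\tau$ be the first $t>i$ with $Y_t\le0$. Given $\Theta=\theta-f\sim N(\nu_i(y),1/m_i)$, the increments of $Y$ are independent $N(\Theta+a_{t+1}-a_t,1)$.

Let $P_0$ be the law obtained by setting $\Theta=0$. Up to stage $t$, the Bayesian law has density $W(Y_t-a_t,m_t)/W(y-a_i,m_i)$ with respect to $P_0$. Define

$$A_i(y)=E_0\sum_{i\le t<\tau}\alpha_t(Y_t),\qquad F_i(y)=E_0\sum_{i\le t<\tau}\alpha_t(Y_t)\nu_t(Y_t).$$

After division by $\alpha_i(y)$, these are the expected discounted duration and net reward of $\tau$. By (4) and (6),

$$(8)\qquad 1\le\frac{A_i(y)}{\alpha_i(y)}\le e^L,\qquad \Big|\frac{F_i(y)}{A_i(y)}-\nu_i(y)\Big|\le e\sqrt L\,\omega_i,\qquad (Tb)_i-b_i=\frac{F_i(0)}{A_i(0)}.$$

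### *3.2. Analytic continuation in the stage*

Fix $j_0\ge0$, and write $\ell=\ell_{j_0}$ and $\omega=\omega_{j_0}$. An *$(r,\eta)$-extension* of a sequence $b$ at $i$ is a function $b_i(w)$, holomorphic for $|w|<r$, such that

$$|b_i(w)-b_{i+w}|\le\eta\omega\qquad\text{for all integers }|w|<r.$$

Extensions at different stages are not required to agree.

**Lemma 2.** *Let $4\le r\le L^{-100}\ell$, $e^{-L^2}\le\eta\le e^{-2L}$ and $|j-j_0|\le\ell/4$. Suppose that $|b_i-\lambda_i|\le\omega$ for all $i$. Suppose also that at each $i\in[j,j+L^{13}r]$, $b$ has an $(r,\eta)$-extension with $|b_i'(w)|\le L^{25}\omega/\ell$. Then $Tb-b$ has an $(r/2,e^{CL}\eta)$-extension at $j$ that is bounded by $L\omega$.*

*Proof.* The number of remaining stages cannot simply be made complex. However, a surviving path soon moves far from the boundary and then evolves freely for a while. We change the length of that free stretch.

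Put $k=\lceil L^5r\rceil$, $H=L^2\sqrt k$ and $I=L^7k$, so that $I\le2L^{12}r$. Let

$$a_i(w)=(m_i+w)b_i(w),\qquad d_i(w)=a_i(w+1)-a_i(w).$$

For $|w|<r/2$, $i\in[j,j+L^{13}r]$ and $t\in[j-r/2,j+L^{13}r]$, the hypotheses give

$$(9)\qquad |a_i'(w)|,\ |d_i(w)|,\ |a_{t+1}-a_t|\le CL^{25}/\sqrt\ell .$$

Consequently all these $a_i(w)$ and $a_t$ lie within $\sqrt r/L$ of $a_j$. Also $|a_j|\le C\sqrt{L\ell}$.

*Integer $w$.* Start $Y$ from $0$ at stage $j+w$, and write $Z_t=Y_{j+w+t}$. Let $\zeta$ be the first $t\ge1$ with $Z_t\notin(0,H)$, and let $\mathcal G=\{\zeta\le I,\ H\le Z_\zeta\le2H\}$. With $\varphi_s$ the $N(0,s)$ density, define

$$
\begin{aligned}
(10)\qquad \mathcal A(w)={}&\sum_{0\le t<\zeta\wedge I}\alpha_{j+w+t}(Z_t)+1_{\mathcal G}\,\alpha_{j+w+\zeta}(Z_\zeta)\frac{1-\beta^{k-w}}{1-\beta}\\
&+1_{\mathcal G}\int_{|y-Z_\zeta|<H}\varphi_{k-w}(y-Z_\zeta-a_{j+\zeta+k}+a_{j+w+\zeta})\,A_{j+\zeta+k}(y)\,dy .
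\end{aligned}
$$

The fraction means $k-w$ if $\beta=1$. Define $\mathcal R(w)$ in the same way, with $\alpha\nu$ in place of $\alpha$ and $F$ in place of $A$.

Under the Bayesian law, the expectations $E_0\mathcal A(w)$ and $E_0\mathcal R(w)$ correspond to the following procedure. Sample until $\zeta\wedge I$. On $\mathcal G$, take $k-w$ further observations, and then resume the rule $\tau$ if the path is within $H$ of $Z_\zeta$. This agrees with $\tau$ unless $\zeta>I$, or $Z_\zeta>2H$, or the path moves by $H$ during the $2k$ steps after $\zeta$.

For a driftless walk this exceptional event has probability at most $e^{-cL^3}$, because $I/H^2=L^3$ and $H^2/k=L^4$. It depends on the first $2I$ steps. On those steps, the density of the Bayesian law relative to the driftless law has second moment at most

$$E\exp(4I\Theta^2+CL^{50}I/\ell)\le C .$$

So its Bayesian probability is also at most $e^{-cL^3}$. By the Cauchy–Schwarz inequality,

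$$(11)\qquad |E_0\mathcal A(w)-A_{j+w}(0)|+\omega^{-1}|E_0\mathcal R(w)-F_{j+w}(0)|\le e^{-L^2}\alpha_{j+w}(0).$$

*Complex $w$.* Now let $Z$ be a driftless walk with increments $\xi_t$, and let $\mathcal A^\circ$ be the path functional (10) at $w=0$. In (10), replace each $a_{j+w+t}$ by $a_{j+t}(w)$, including its occurrences inside $\alpha$ and $\nu$. Give $m_{j+w+t}$ and the powers of $\beta$ their natural complex values. The terms $a_{j+\zeta+k}$, $A_{j+\zeta+k}$ and $F_{j+\zeta+k}$ do not depend on $w$. We obtain functionals $\tilde{\mathcal A}(w)$ and $\tilde{\mathcal R}(w)$ that are holomorphic for $|w|<r/2$.

All heights occurring here lie in $[0,3H]$. In the relevant region,

$$|\partial_x\log W|\le C\sqrt{L/\ell},\qquad |\partial_m\log W|\le CL/\ell,\qquad |\log\beta|\le L/\ell .$$

Thus every factor $\alpha$ equals $\alpha_j(0)(1+O(1/L))$, and $|\nu|\le C\sqrt L\,\omega$. The fraction in (10) changes by a factor $1+O(r/k)$ from its value in $\mathcal A^\circ$. The logarithm of the normal density changes by

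$$O\big(H^2r/k^2+H\sqrt r/(Lk)\big)=O(1/L).$$

Together with (8), these estimates give, on every path,

$$|\tilde{\mathcal A}(w)-\mathcal A^\circ|\le\frac CL\mathcal A^\circ,\qquad |\tilde{\mathcal R}(w)|\le C\sqrt L\,\omega\mathcal A^\circ,\qquad 1\le\frac{\mathcal A^\circ}{\alpha_j(0)}\le Ce^L .$$

Let $\Lambda_w=\Lambda\big((d_{j+t}(w))_{0\le t<I}\big)$. By (9), this vector has norm at most $CL^{-19}$. The density $\mathcal A^\circ/E\mathcal A^\circ$ is at most $Ce^L$, so (5) and Hölder's inequality yield

$$E(\mathcal A^\circ|\Lambda_w-1|)\le(C/L)\,E\mathcal A^\circ .$$

It follows that $|E\Lambda_w\tilde{\mathcal A}(w)|\ge\frac12E\mathcal A^\circ$. Hence

$$g(w)=E[\Lambda_w\tilde{\mathcal R}(w)]\big/E[\Lambda_w\tilde{\mathcal A}(w)]$$

is holomorphic for $|w|<r/2$ and bounded by $C\sqrt L\,\omega\le L\omega$.

At an integer $w$, the numbers $a_i(w)$ and $d_i(w)$ differ from $a_{i+w}$ and $a_{i+w+1}-a_{i+w}$ by at most $C\eta\sqrt\ell$. Substituting the latter changes $\tilde{\mathcal A}$ and $\tilde{\mathcal R}/\omega$ by at most $e^{CL}\eta\mathcal A^\circ$, and changes $\Lambda_w$ by at most $e^{CL}\eta$ in mean absolute value. After this substitution the ratio is $E_0\mathcal R(w)/E_0\mathcal A(w)$. By (8) and (11), $g$ is the required extension. □

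**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $g$ be holomorphic and bounded by $1$ for $|w|<r$, where $r\ge L^2/2$. Suppose that $|g|\le\varepsilon$ at the integers of this disc, where $e^{-2L}\le\varepsilon<1$. Then $|g(w)|\le C\varepsilon^{9/10}$ for $|w|\le r/C_0$.*

*Proof.* Take $C_0=8e^{40}$, $d=\lceil\log(1/\varepsilon)/40\rceil$ and $s=\lceil r/(C_0d)\rceil$. Then $r/C_0\le ds\le2r/C_0$. Interpolate $g$ at $0,s,\ldots,ds$. For $|w|\le ds$, Lagrange's formula bounds the interpolant by

$$\varepsilon\sum_{i=0}^d\frac{(2d)^d}{i!\,(d-i)!}\le\varepsilon(4e)^d\le C\varepsilon^{9/10}.$$

Hermite's contour formula bounds the remainder by $2(8/C_0)^{d+1}\le2\varepsilon$. □

### *3.3. Approximating the index by polynomials*

**Theorem 2.** *There is an absolute integer $\kappa\ge100$ such that, for every stage $j_0\ge0$, some real polynomial $p$ of degree at most $L$ satisfies*

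$$|\lambda_i-p(i)|\le3e^{-2L}\omega_{j_0}\qquad\text{for }|i-j_0|\le L^{-\kappa}\ell_{j_0}.$$

*Proof.* Put

$$r_k=L^{-100}(4C_0)^{-k}\ell,\qquad \varepsilon_0=L^{-85},\qquad \varepsilon_{k+1}=\varepsilon_k^{5/4}.$$

Then $\varepsilon_k\le L^{15}r_k/\ell$. Let $k^*$ be the first $k$ with $\varepsilon_k\le e^{-2L}$. Since $k^*\le C\log L$, we can choose $\kappa$ so that $r_{k^*}\ge10L^{2-\kappa}\ell$. If $\ell<L^\kappa$, the assertion concerns only $i=j_0$. We may therefore assume $r_{k^*}\ge L^2$.

For $k\le k^*$ we construct a sequence $b^{(k)}$ with two properties.

(a) $|b_i^{(k)}-\lambda_i|\le\varepsilon_k\omega$ for all $i$.

(b) At each $i$ with $|i-j_0|\le L^{14}r_k$, it has an $(r_k,\eta_k)$-extension whose derivative is bounded by $K_k\omega/\ell$, where

$$\eta_k=e^{CLk-L^2},\qquad K_k=CL\sum_{l<k}\varepsilon_l^{9/10}\ell/r_l .$$

Here $\eta_k\le e^{-3L}$. The terms of $K_k$ decrease at least geometrically from $CL^{24.5}$, so $K_k\le L^{25}$.

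Let $b^{(0)}_i=\lambda_{j_0}$ for $|i-j_0|\le2L^{14}r_0$, and $b_i^{(0)}=\lambda_i$ elsewhere. Lemma 1 gives (a), and constant functions give (b).

Given $b^{(k)}$, let $b^{(k+1)}_j=(Tb^{(k)})_j$ for $|j-j_0|\le L^{14}r_k/2$, and $b^{(k+1)}_j=\lambda_j$ elsewhere. At each such $j$, Theorem 1 applies with $K=CL^{25}$ and $\varepsilon=C\varepsilon_k$. Indeed, its linear bound follows from (b) and Lemma 1 when $i\le j_0+L^{14}r_k$, and from (a) and $\varepsilon_k\le L^{15}r_k/\ell$ for larger $i$. The new error is at most $CL^{13}\varepsilon_k^{3/2}\omega\le\varepsilon_{k+1}\omega$, which proves (a).

Now let $|j-j_0|\le L^{14}r_{k+1}$. Lemma 2 gives an extension $g$ of $b^{(k+1)}-b^{(k)}$ at $j$, of radius $r_k/2$ and bounded by $L\omega$. By (a), $|g|\le3\varepsilon_k\omega$ at the integers. Apply Lemma 3 to $g/(L\omega)$ with $\varepsilon=\varepsilon_k$, and then Cauchy's estimate, to obtain

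$$|g'(w)|\le CL\varepsilon_k^{9/10}\omega/r_k\qquad(|w|<r_{k+1}).$$

Adding $g$ to the extension of $b^{(k)}$ proves (b).

The extension of $b^{(k^*)}$ at $j_0$ stays within $\omega$ of its value at $0$. Its Taylor polynomial of degree $L$ is therefore within $10^{-L}\omega$ of it for $|w|\le r_{k^*}/10$. Take real parts of the coefficients. The total error is at most $(\varepsilon_{k^*}+\eta_{k^*}+10^{-L})\omega\le3e^{-2L}\omega$. □

## 4. Computing the index for a normal reward process

We use three standard facts about polynomials of degree $d$ on an interval of length $k$; see [14].

- Markov's inequality gives $\max|p'|\le(2d^2/k)\max|p|$. By Taylor's formula, $\max|p|$ therefore grows by at most a constant factor within complex distance $Ck/d^2$ of the interval.
- Interpolation at the $d+1$ Chebyshev points, which include the endpoints, has norm $O(\log d)$.
- If $\gamma\le1$, a function that is holomorphic and bounded by $M$ within distance $\gamma k$ of the interval can be approximated within $CM\gamma^{-1}e^{-c\gamma d}$.

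### *4.1. Evaluating a trial boundary*

Put $B=L^{\kappa+5}$. A *long block* is a set of stages $[j-k,j-1]$ with $k=\lfloor L^{-\kappa}\ell_j\rfloor\ge L^3$. A sequence $b$, defined from some stage onward, is *admissible* if the following conditions hold.

(i) Its domain is divided into at most $B$ long blocks and single stages.

(ii) On each long block it is a polynomial $p$ of degree at most $L$, with $|p|\le C\sqrt L\,\omega_j$ and $|p'|\le CL^4\omega_j/\ell_j$ on the real interval $[j-k,j]$.

(iii) $|a_t|\le C\sqrt{L\ell_t}$ and $|a_{t+1}-a_t|\le B/\sqrt{1+\ell_t}$ throughout.

Summing the last inequality gives $|a_{t+l}-a_t|\le CB\sqrt l$.

**Lemma 4.** *Given an admissible $b$ with rational coefficients and a stage $i$ in its domain, $(Tb)_i$ can be computed within $e^{-3L}\omega_i$ in time polynomial in $L$ and the length of the data.*

*Proof.* Put $R=B^3$, and call a quantity *negligible* if its modulus is at most $e^{-cR^2}$. Let $g_t=\sum_{t\le s<N}\beta^s$. Under $P_0$, both $W(Y_t-a_t,m_t)$ and its product with $\nu_t(Y_t)$ are martingales. Thus $A_i(0)$ and $F_i(0)$ each have the form

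$$\psi(i,0)-E_0[\psi(\tau,Y_\tau);\tau<N],$$

where $\psi(t,y)$ is $g_tW(y-a_t,m_t)$ or its product with $\nu_t(y)$. Since $A_i(0)\ge e^{-CL}$ and $e^{-CL}\le\omega_i\le e^{CL}$, it suffices by (8) to find these expectations with negligible error.

Start $Y$ from $x\ge0$ at stage $t$ under $P_0$, and let $t+l<N$. Let $\Gamma_l(t,x,y)$ be the normal density of $Y_{t+l}$, and $Q_l(t,x,y)$ its density on $\{\tau\ge t+l\}$. Put $q_l(t,x)=E_0[\psi(\tau,Y_\tau);\tau\le t+l]$. Then

$$
(12)\qquad
\begin{aligned}
Q_{l+l'}(t,x,y)&=\int_0^\infty Q_l(t,x,z)\,Q_{l'}(t+l,z,y)\,dz,\\
q_{l+l'}(t,x)&=q_l(t,x)+\int_0^\infty Q_l(t,x,z)\,q_{l'}(t+l,z)\,dz .
\end{aligned}
$$

We want $q_{N-1-i}(i,0)$. The one-step quantities are explicit: $Q_1=\Gamma_1$, and $q_1$ is a Gaussian integral over a half-line. If $m_i<1$, one application of (12) reduces the problem to stage $i+1$. So we may assume $m_t\ge1$.

*Size.* We have $0\le Q_l\le\Gamma_l\le1$. At stages after $t$ the precision is at least $2$, so (iii) gives $|\psi|\le e^{CL+y^2/3}$. Integrating over the last step shows that

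$$E_0[|\psi(\tau,Y_\tau)|^{5/4};\tau<N]\le e^{CB^2},$$

and in particular $|q_l|\le e^{CB^2}$.

If $x\ge R\sqrt l$, then $P_0(\tau\le t+l)\le e^{-R^2/8}$. Hence $q_l$ is negligible, and so is $\Gamma_l-Q_l$, both uniformly in $y$ and after integration in $y$. By time reversal, $\Gamma_l-Q_l$ is also negligible if $y\ge R\sqrt l$.

*Dependence on $x$ and $y$.* Cover $[0,R\sqrt l]$ by $[0,1]$ and the intervals $[X,2X]$, where $X=1,2,4,\ldots$ and $X\le R\sqrt l$. Take $X=1$ for $[0,1]$. There are $O(L)$ intervals. We claim that on each of them, $Q_l$ and $q_l$, as functions of $x$, differ negligibly from entire functions bounded by $e^{CR^2}$ for $|x|\le10X$.

If $X\le R$, split off $l_0=1$ step in (12). The bound on $\psi$ gives the claim for the term $q_1$. If $X>R$, split off $l_0=\lfloor X^2/R^2\rfloor$ steps, and replace $Q_{l_0}$ by $\Gamma_{l_0}$ and $q_{l_0}$ by $0$, at negligible cost. In both cases what remains is $\Gamma_{l_0}$ itself, or its integral against a function bounded by $e^{CB^2}$. The claim follows from

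$$(13)\qquad |\varphi_s(z)|=\varphi_s(\operatorname{Re}z)\,e^{(\operatorname{Im}z)^2/(2s)}.$$

Thus Chebyshev interpolation of degree $R^3$ on each interval has negligible error. Time reversal gives the same conclusion for $Q_l$ as a function of $y$.

*Dependence on $t$.* On a long block $[j-k,j-1]$, put $a(t)=(n+t)p(t)$ and $g_t=(\beta^t-\beta^N)/(1-\beta)$, with $g_t=N-t$ if $\beta=1$. For $l\le k/2$, the defining integrals of $Q_l$ and $q_l$ then make sense for real $t\in[j-k,j-1-l]$. Both (12) and the preceding estimates remain valid there.

These integrals are also holomorphic within distance $k/L^2$ of that interval. Indeed, at the complex arguments involved, (ii) gives $|a|\le C\sqrt{L\ell_j}$ and $|a'|\le CL^4/\sqrt{\ell_j}$. Since $lL^8/\ell_j\le1$, applying (13) to each step bounds $|Q_l|$ by a constant times a normal density with variance $l$ and mean $x+O(\sqrt l)$. Moreover

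$$|\psi|\le e^{CL}(1+|y|)e^{2y^2/m_j},\qquad l\le m_j/100 .$$

So the integrals converge locally uniformly and are bounded by $e^{CR^2}$ for $0\le x\le2R\sqrt l$. Chebyshev interpolation of degree $R^3$ in $t$ therefore also has negligible error. The same is true of interpolation in all the variables together, since each interpolation operator has norm $O(\log R)$.

*Computation.* For each long block and $l=1,2,4,\ldots$ with $l\le k/2$, tabulate $Q_l$ and $q_l$ on the product of these Chebyshev grids. Outside the tabulated spatial range use $\Gamma_l$ and $0$. The table for $2l$ is obtained from the interpolant for $l$ by (12).

Next divide the time from $i$ to $N-1$ into at most $CLB$ pieces, each a single step or a tabulated stretch within a long block. Work backward through these pieces with the second equation of (12), storing $q_{N-1-t}(t,\cdot)$ on its spatial grid.

Every integral may be cut off at $z=4R\sqrt N$ with negligible error. It then consists of $O(L)$ integrals of products of polynomials and normal densities. These can be evaluated to polynomially many digits in polynomial time, by discarding the normal tails and using Taylor series. All tables have polynomial size, and polynomially many bits suffice for the arithmetic.

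Finally, one application of (12) followed by interpolation multiplies a uniform error of at most $1$ by at most $e^{CB^2}$, and adds a negligible error. No chain of dependent applications is longer than $CLB\le B^2$. The final error is at most $\exp(CB^4-cB^6)$, which is negligible. □

**Remark 2.** Repeated squaring of a compressed evolution operator is a known device; see Engquist, Osher and Zhong [6]. Interpolation in the starting stage is what allows it to be used here with a moving boundary.

### *4.2. The algorithm*

**Theorem 3.** *There is a deterministic algorithm that takes rational $u,v,\sigma^2,\beta$, a horizon $N\le\infty$ and a tolerance $\varepsilon\in(0,1)$, and returns $\lambda(u,v,\sigma^2,\beta,N)$ within $\varepsilon$. Its number of bit operations is polynomial in $\log(1/\varepsilon)$ and the binary length of the input.*

*Under (2), it constructs in time polynomial in $L$ and the input length a piecewise polynomial $b$, with at most $L^C$ coefficients, such that*

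$$(14)\qquad |b_i-\lambda_i|\le e^{-L}\omega_i\qquad\text{for all }0\le i<N .$$

*Proof.* We prove the second assertion first. Begin with $b_{N-1}=0$. Suppose that the inequality in (14) holds for all $i\ge j$, where $j\ge1$. We extend $b$ backward by a long or a short step.

*Long step: $\ell_j\ge L^{\kappa+3}$.* Let $k=\lfloor L^{-\kappa}\ell_j\rfloor$. As nodes, take integers within distance $1$ of the $L+1$ Chebyshev points of $[j-k,j]$, keeping the endpoints. For a polynomial of degree $L$, Markov's inequality gives

$$\max|p|\le C\log L\,\Big(\max_{\rm nodes}|p|+\frac{2L^2}k\max|p|\Big).$$

Since $k\ge L^3$, the nodes are distinct and interpolation at them has norm at most $L$.

Start with $p\equiv b_j$, and repeat the following $2L$ times:

1. Set $b_i=p(i)$ for $j-k\le i<j$.
2. Compute $Tb$ at the nodes by Lemma 4.
3. Replace $p$ by the interpolant of these values.

Suppose that $|p(j)-\lambda_j|\le e^{-L}\omega_j$, and that

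$$|p(i)-\lambda_i|\le\delta\omega_j\quad(j-k\le i\le j),\qquad e^{-L}\le\delta\le L^{1-\kappa}.$$

By Lemma 1, this holds initially with $\delta=L^{1-\kappa}$. The interpolation bound gives $|p-\lambda_j|\le CL^{2-\kappa}\omega_j$ on the real interval. Markov's inequality then gives $|p'|\le CL^4\omega_j/\ell_j$. Since $e^{-L}\le2/(1+\ell_i)$ at every stage, conditions (ii) and (iii) hold, including at the junction with the stages already computed.

For the same reasons, Theorem 1 applies at every node with $K=CL^4$ and error parameter $2\delta$. At the node $j$ it also applies with error parameter $2e^{-L}$, so the condition on $p(j)$ persists. By Theorem 2, the new interpolant has error at most

$$(CL^{7/2}\delta^{3/2}+CLe^{-2L})\,\omega_j\le\delta\omega_j/2 .$$

We may thus replace $\delta$ by $\max(\delta/2,e^{-L})$. After $2L$ rounds, (14) holds on the block.

*Short step: $\ell_j<L^{\kappa+3}$.* We determine only $b_i$ for $i=j-1$. If $|b_i-\lambda_i|\le\delta\omega_i$ with $e^{-L}\le\delta\le L^{-\kappa-4}$, then Theorem 1 applies with $K=1$ and error parameter $2\delta$. The computed value of $(Tb)_i$ then has error at most $\delta\omega_i/2$.

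To find such a starting value, try each point of a rational grid covering $[0,e\sqrt L\,\omega_i]$, with spacing between $\frac12L^{-\kappa-4}\omega_i$ and $L^{-\kappa-4}\omega_i$. All these choices satisfy (iii). Keep the largest computed value of $(Tb)_i$. It is close enough because $Tb\le\lambda$ for every choice. Then iterate $2L$ times.

There are at most $CL^{\kappa+3}$ short steps, since $\ell_j\ge\frac12\min(m_j,N-j)$. Each long step multiplies $(N-j)/m_j$ by at least $1+L^{-\kappa}/2$, so there are at most $CL^{\kappa+1}$ long steps. This verifies (i) and shows that Lemma 4 is used polynomially often. The second assertion follows.

For the first assertion, rescale to $u=0$ and $\sigma=1$. If $\beta<1$, reducing the horizon to $N'$ lowers (1) by at most $\sqrt v\,\beta^{N'}/(1-\beta)$, because $E|M_i|\le\sqrt v$ and the denominator is at least $1$. We may therefore assume that $N$ is finite, with $\log N$ and $N\log(1/\beta)$ bounded by a polynomial in the input length and $\log(1/\varepsilon)$. Some $L$ of polynomial size then satisfies (2) and makes the error in (14), after rescaling, less than $\varepsilon/2$. □

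**Corollary 1.** *For a geometrically discounted bandit with independent normal arms, known variances and normal priors, there is a policy within $\varepsilon$ of Bayes optimal whose decision at time $t$ can be computed from the posterior means in time polynomial in the input length, $\log t$ and $\log(1/\varepsilon)$.*

*Proof.* Use Theorem 3 to select an arm whose index is within $\eta$ of the largest. If $\eta$ were added to every reward of that arm, selecting it would be optimal by [9]. This addition raises the value of each policy by at most $\eta/(1-\beta)$. So the decision loses at most that amount in the Bellman equation. The total discounted loss is at most $\eta/(1-\beta)^2$, and we take $\eta=\varepsilon(1-\beta)^2$. □

Let $\lambda^*(s)$ be the index of a Wiener process with unit variance, discount rate $1$ and a $N(0,s)$ prior on its drift. This is the boundary function of Bather [3], denoted by $b(s)$ in [17]. Bather showed that $\lambda^*(s)\le s/\sqrt2$.

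**Corollary 2.** *For rational $s>0$, $\lambda^*(s)$ can be computed within $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the length of $s$.*

*Proof.* We first show that $n\lambda(0,1/n,1,\beta,\infty)$ is nondecreasing in $n$, as the tables discussed in Remark 5 of [17] suggest. It is the index of the martingale with increments $ns_i(n)\xi_i$, and each coefficient increases with $n$. For $n<n'$, the smaller coefficients are the expectations of the larger ones multiplied by suitable independent random signs. For a fixed stopping time, the ratio defining the index is linear in the coefficients. Changing their signs does not change the index. Averaging over the signs proves the claim.

Now let $M_t$ be the posterior mean of the drift, so that $EM_t^2\le\min(s,s^2t)$ and

$$\lambda^*(s)=\sup_{\tau>0}\frac{-Ee^{-\tau}M_\tau}{1-Ee^{-\tau}} .$$

Restricting $\tau$ to multiples of $\delta$ gives $\lambda^\delta(s)=\delta^{-1/2}\lambda(0,s\delta,1,e^{-\delta},\infty)$. Rounding any fixed stopping time shows that $\lambda^\delta(s)\to\lambda^*(s)$ as $\delta\to0$.

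Fix $0<\gamma\le1$ and a second mesh $\delta'$. For that mesh, let $\tau$ be the first time the index has fallen by at least $\gamma$. The ladder decomposition, which holds also for an infinite horizon, shows that its ratio is at least $\lambda^{\delta'}(s)-\gamma$. By the monotonicity just proved, the index at time $t$ is at least $M_t+\lambda^{\delta'}(s)-s^2t$. With $t_0=\gamma^2/(8(1+s)^2)$, Kolmogorov's inequality gives $P(\tau>t_0)\ge1/2$. Hence $1-Ee^{-\tau}\ge t_0/4$.

Rounding $\tau$ up to a multiple of $\delta$ changes the numerator by at most $\delta\sqrt s$ and increases the denominator by at most $\delta$. Letting $\delta'\to0$, we obtain

$$0\le\lambda^*(s)-\lambda^\delta(s)\le\gamma+C(1+s)^3\delta/\gamma^2 .$$

Take $\gamma=\varepsilon/4$, and choose a rational $\beta=e^{-\delta}$ with $\delta$ a sufficiently small multiple of $\varepsilon^3/(1+s)^3$. The index is nondecreasing in $v$ ([17], Corollary 1) and its ratio to $v$ is nonincreasing. So replacing $v=s\delta$ by a nearby rational causes no more than the same relative error in the index. Theorem 3 now applies. □

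**Remark 3.** Normality enters through the likelihood ratios in Theorem 1 and Lemma 2 and the smoothing in Lemma 4. These arguments do not apply to lattice observations, and we do not know whether the Bernoulli index can be computed in time polylogarithmic in the horizon.
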